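\documentclass{article}
\usepackage{amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}

\title{A short proof of consistency for a spline copula density estimator with known bivariate marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
Let $c$ be a square integrable copula density on $[0,1]^d$, $d\ge 2$, to be estimated from a sample when its bivariate marginals are given. Cheng and Huang \cite{CH} proposed a constrained spline estimator for this problem, and their main theorem asserts that it is consistent in $L^2$. We give a short, self-contained proof under a weaker condition on the knot spacings. The following notation is used throughout.
\begin{itemize}
\item $\|\cdot\|$ is the $L^2$ norm and $|\cdot|$ is the Euclidean norm. Integrals with no stated domain are over the unit interval or cube.
\item $h=(h_1,\ldots,h_d)$, where each $1/h_\ell$ is a positive integer. We put $h_{\min}=\min_\ell h_\ell$ and $\beta=1/\prod_\ell h_\ell$.
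\item $\phi_{\ell,s}(x)=\max(0,1-|x/h_\ell-s|)$, $s=0,\ldots,1/h_\ell$, are the linear B-splines on $[0,1]$ with spacing $h_\ell$. They sum to $1$, and $h_\ell/2\le\int\phi_{\ell,s}\le h_\ell$.
\item $B=(B_1,\ldots,B_k)^T$ lists the $k=\prod_\ell(1+1/h_\ell)$ tensor products of these functions, and $W_h$ is their span. Thus $B_t\ge0$, $\sum_tB_t=1$, and $b_t=\int B_t\le1/\beta$.
\item $P=\int BB^T$ and $M=\int cB$.
\item $H_{ij}f$ is obtained from $f$ by integrating out all variables other than the $i$-th and $j$-th. By Jensen's inequality, $\|H_{ij}f\|\le\|f\|$.
\item $\omega(h)$ is the $L^2$ modulus of continuity of $c$, defined by
\[
\omega(h)^2=\sup_{z:\ |z_\ell|\le2h_\ell\text{ for all }\ell}\ \int_{\{u:\ u,\,u+z\in[0,1]^d\}}\big(c(u+z)-c(u)\big)^2du .
\]
Since translation is continuous in $L^2$, $\omega(h)\to0$ as $\max_\ell h_\ell\to0$.
\end{itemize}

\section{Methodology and main results}
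Let $X_1,\ldots,X_n$ be independent copies of a random vector with copula density $c$ and continuous marginal CDFs $F_1,\ldots,F_d$. Let $\hat F_1,\ldots,\hat F_d$ be the empirical marginal CDFs, and put
\[
\hat U_j=\big(\hat F_1(X_{j,1}),\ldots,\hat F_d(X_{j,d})\big),\qquad
\hat M=\frac1n\sum_{j=1}^nB(\hat U_j).
\]
Fix $\lambda\ge0$. The estimator of \cite{CH} is $\hat c=\hat\alpha^TB$, where $\hat\alpha$ minimizes
\[
J(\alpha)=\beta|P\alpha-\hat M|^2+\lambda\sum_{1\le i,j\le d}\|H_{ij}(\alpha^TB-c)\|^2
\]
over all $\alpha$ such that $\alpha^TB$ is a copula density, that is, nonnegative with uniform marginals. This set of $\alpha$ is nonempty, closed and convex, and $J$ is a strictly convex quadratic, so $\hat\alpha$ exists and is unique.

The first result gives an explicit spline that satisfies both constraints and is close to $c$.

\begin{thm}\label{t1}
The function $c_h=\sum_{t=1}^k(M_t/b_t)B_t$ is a copula density in $W_h$, and $\|c_h-c\|\le8^{d/2}\omega(h)$.
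\end{thm}

Comparing $\hat c$ with $c_h$ gives the main result.

\begin{thm}\label{t2}
For all $n$ and $h$,
\[
\big(E\|\hat c-c\|^2\big)^{1/2}\le3\cdot6^{d/2}\bigg(8^{d/2}(1+d\sqrt\lambda)\,\omega(h)+\frac{3d}{\sqrt{n\,h_{\min}^{d+2}}}\bigg).
\]
In particular, if $\max_\ell h_\ell\to0$ and $(1/h_{\min})^{2+d}/n\to0$ as $n\to\infty$, then $\|\hat c-c\|\to0$ in mean square, and hence in probability.
\end{thm}

Theorem 2 of \cite{CH} asserts convergence in probability when $\max_\ell h_\ell\to0$ and $(1/h_{\min})^{2+d}k/n\to0$. Since $k\ge1$, it is contained in Theorem~\ref{t2}.

For the approximation step, \cite{CH} relies on its Theorem 1, which adapts an argument of Wong \cite{Wong}. The marginals of a spline are first corrected, and nonnegativity is then restored by mixing with an approximation to an interior point of the cone $V=\{f\in L^2([0,1]^d):f\ge0\}$. However, $V$ has no interior point. If $g\in V$ and $G$ is a set of positive measure, then $g-(g+1)I_G\notin V$, and this function tends to $g$ in $L^2$ as the measure of $G$ tends to $0$. So that theorem holds vacuously and does not supply the required spline. Theorem~\ref{t1} closes this gap, and needs neither the correction nor the mixing.

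\section{Proofs}
The proofs of the two theorems use only elementary inequalities.

\subsection{Proof of Theorem 1}
The formula for $c_h$ is a known construction. Li, Mikusi\'nski and Taylor \cite{LMT} and Kulpa \cite{Kulpa} approximate copulas by means of partitions of unity, and the same weighted averages underlie the quasi-interpolation operator of Carstensen \cite{Car}. We prove the properties that we need.

\begin{proof}
We have $c_h(u)=\int K(u,v)c(v)\,dv$, where
\[
K(u,v)=\prod_{\ell=1}^dK_\ell(u_\ell,v_\ell),\qquad
K_\ell(x,y)=\sum_s\frac{\phi_{\ell,s}(x)\phi_{\ell,s}(y)}{\int\phi_{\ell,s}} .
\]
Each $K_\ell$ integrates to $1$ in either variable, takes values in $[0,2/h_\ell]$, and vanishes when $|x-y|>2h_\ell$. Hence $c_h\ge0$. Since the marginals of $c$ are uniform, the $\ell$-th marginal of $c_h$ at $x$ is
\[
\int K_\ell(x,v_\ell)c(v)\,dv=\int_0^1K_\ell(x,y)\,dy=1 .
\]
Finally, $K\le2^d\beta$, and $K(u,v)=0$ unless $z=v-u$ lies in the box $\prod_\ell[-2h_\ell,2h_\ell]$, of volume $4^d/\beta$. Jensen's inequality therefore gives
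\[
\|c_h-c\|^2\le\iint K(u,v)\big(c(v)-c(u)\big)^2du\,dv\le2^d\beta\cdot\frac{4^d}{\beta}\,\omega(h)^2=8^d\omega(h)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 2}
We first bound the error of $\hat M$. It is split into a rank error and a sampling error as in \cite{CH}. Treating $B$ as one vector, rather than entry by entry, shortens the calculation and saves the factor $k$.

\begin{lemma}\label{l1}
$\big(E|\hat M-M|^2\big)^{1/2}\le3d/(h_{\min}\sqrt n)$.
\end{lemma}

\begin{proof}
The vectors $U_j=(F_1(X_{j,1}),\ldots,F_d(X_{j,d}))$ are independent with density $c$. Thus $\tilde M=n^{-1}\sum_jB(U_j)$ has mean $M$. Since $|B|\le\sum_tB_t=1$, we have $E|\tilde M-M|^2\le1/n$.

Between two adjacent knots only two of the $\phi_{\ell,s}$ vary, with slopes $\pm1/h_\ell$. Hence $\sum_t|\partial B_t/\partial u_\ell|=2/h_\ell$ there, and changing one coordinate at a time gives
\[
|\hat M-\tilde M|\le\frac1n\sum_{j=1}^n|B(\hat U_j)-B(U_j)|\le\frac{2}{nh_{\min}}\sum_{j=1}^n\sum_{\ell=1}^d|\hat U_{j,\ell}-U_{j,\ell}| .
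\]
Given $U_{j,\ell}=x$, the variable $n\hat U_{j,\ell}-1$ is binomial with parameters $n-1$ and $x$, so
\[
E\big[(\hat U_{j,\ell}-U_{j,\ell})^2\,\big|\,U_{j,\ell}=x\big]=\frac{(n-1)x(1-x)+(1-x)^2}{n^2}\le\frac1n .
\]
By Minkowski's inequality, $(E|\hat M-M|^2)^{1/2}\le(1+2d/h_{\min})/\sqrt n$, which implies the lemma.
\end{proof}

The theorem now follows from the triangle inequality, because $P\hat\alpha$ and the moment vector of $c_h$ are both close to $\hat M$.

\begin{proof}[Proof of Theorem \ref{t2}]
Write $c_h=\alpha_*^TB$, $\Delta=\|c_h-c\|$ and $\varepsilon=\sqrt\beta\,|\hat M-M|$. As in \cite{CH}, the Cauchy--Schwarz inequality gives
\[
\beta|P\alpha_*-M|^2=\beta\sum_t\Big(\int(c_h-c)B_t\Big)^2\le\beta\sum_tb_t\int(c_h-c)^2B_t\le\Delta^2 .
\]
The penalty term of $J(\alpha_*)$ is at most $\lambda d^2\Delta^2$. By Theorem~\ref{t1}, $\alpha_*$ satisfies the constraints, so
\begin{equation}\label{e1}
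\sqrt{J(\hat\alpha)}\le\sqrt{J(\alpha_*)}\le(1+d\sqrt\lambda)\Delta+\varepsilon .
\end{equation}

On an interval of length $h_\ell$, the square of a linear function with end values $p$ and $q$ has integral $h_\ell(p^2+pq+q^2)/3\ge h_\ell(p^2+q^2)/6$. Summing over the knot intervals shows that the Gram matrix of the $\phi_{\ell,s}$ has all eigenvalues at least $h_\ell/6$. Up to the ordering of the basis, $P$ is the Kronecker product of these $d$ matrices, so its eigenvalues are at least $6^{-d}/\beta$. Hence $\|\alpha^TB\|^2=\alpha^TP\alpha\le6^d\beta|P\alpha|^2$ for every $\alpha$, and
\begin{align*}
\|\hat c-c_h\|&\le6^{d/2}\sqrt\beta\,\big(|P\hat\alpha-\hat M|+|P\alpha_*-\hat M|\big)\\
&\le6^{d/2}\big(\sqrt{J(\hat\alpha)}+\sqrt{J(\alpha_*)}\big).
\end{align*}
Together with (\ref{e1}), this gives
\[
\|\hat c-c\|\le\Delta+\|\hat c-c_h\|\le3\cdot6^{d/2}\big((1+d\sqrt\lambda)\Delta+\varepsilon\big).
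\]
By Theorem~\ref{t1}, $\Delta\le8^{d/2}\omega(h)$. By Lemma~\ref{l1} and the bound $\beta\le h_{\min}^{-d}$, we have $(E\varepsilon^2)^{1/2}\le3d/\sqrt{n\,h_{\min}^{d+2}}$. Minkowski's inequality now yields the stated bound. Its right side tends to $0$ under the stated conditions on $h$, and convergence in probability follows from Markov's inequality.
\end{proof}

\end{document}
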